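# Maximal principal minors of lattice Laplacians: Crystallization of the roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal minor of a graph Laplacian counts the spanning forests rooted at the deleted indices. On a chain this count is largest for evenly spaced roots. We ask what replaces even spacing on the hypercubic lattice, in the limit of small root density taken after the thermodynamic limit. We obtain the asymptotics of the maximal minor in every dimension $d\ge2$. For $d=2$ and $d\ge5$ the expansion includes the term that selects the crystal structure: a Coulomb energy in the plane, and a Riesz energy of exponent $2d-4$ for $d\ge5$. Using universal optimality, whose planar case we take from a recent preprint, we prove that dilute maximizers, seen from a typical root, converge to the triangular, $E_8$ and Leech lattices for $d=2,8,24$. With a chemical potential, we locate the zero-temperature transition for $d\ge3$ and determine how the root density vanishes there. For $d=2$ this density is always positive.

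## I. Introduction

The principal minors of a positive matrix can serve as Boltzmann weights on the subsets of its indices. Raising them to a power $\beta$ defines a lattice gas that appears in the study of free fermions and determinantal point processes [1,2]. Its ground states are the maximal minors, known in statistics as maximum entropy designs [3].

For a graph Laplacian, the minor obtained by deleting a set $R$ is the number of spanning forests rooted at $R$ [4]. Ramezanpour and Rajabpour [1] interpreted the roots as repelling particles and controlled their number by a chemical potential. On the chain, solved in Ref. [2], they found that the ground states are close packings of roots. Their other examples are complete and random regular graphs. We know of no corresponding result for dilute roots on a lattice of dimension two or more.

Here we ask how the roots pack on $\mathbb Z^d$. The minor is essentially the determinant of the Green function restricted to the roots, so the interaction involves all roots at once. The Green function is not summable, which prevents a direct expansion in the off-diagonal entries at any density. An upper bound must also cover root sets with dense clusters.

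We handle both difficulties with an identity that replaces the massless Green function by massive ones. It gives an upper bound whose configuration-dependent part is subadditive, so clusters can be removed. For $d=2$ and $d\ge5$ what remains is a pair energy with a mixture of Gaussians as its potential.

Several earlier ideas are close to ours. Johnson, Moore and Ylvisaker [5] related determinant-optimal designs to packings in a limit of weak correlations. Dilute Dirichlet holes are known to generate a mass, both in homogenization [6] and in the pinned free field [7]. The principal eigenvalue of a planar domain with finitely many small traps was reduced to a pair energy by asymptotic analysis in Ref. [8]. The minimizers of our pair energies come from Refs. [9,10]. The rigidity argument of Sec. III D adapts an integrality argument of Cohn and Elkies [11]; uniqueness theorems for pair energies appear in Refs. [9,12,13].

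Section II gives the definitions and results. Section III derives the upper bounds and the structure of the ground states, and Sec. IV concludes. The appendices treat the thermodynamic limit (A), Green function estimates (B), periodic root sets (C), and dimensions three and four (D).

## II. The problem, definitions and results

Let $L$ be the Laplacian of the torus $\mathbb T_n=(\mathbb Z/n\mathbb Z)^d$, with $d\ge2$ and $N=n^d$ sites. A set used as a subscript denotes a principal submatrix. The number of forests rooted at $R$ is $F(R)=\det L_{R^c}$.

Write $\int_k$ for integration over $[-\pi,\pi]^d$ with measure $d^dk/(2\pi)^d$, and put

$$\lambda(k)=2\sum_{i=1}^d(1-\cos k_i),\qquad \tau=\int_k\ln\lambda,\qquad g=\int_k\frac1\lambda\quad(d\ge3).$$

Thus $\tau$ is the entropy per site of spanning trees. The gain per root and its maximum at density $0<\rho\le1$ are

$$\phi(R)=\frac{\ln F(R)-N\tau}{|R|},\qquad \phi_d(\rho)=\lim_{n\to\infty}\ \max_{|R|=\lfloor\rho N\rfloor}\phi(R).$$

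Appendix A shows that the limit exists and is nonincreasing in $\rho$. We set $\ell=\rho^{-1/d}$ and $u=\ln(1/\rho)$.

For a periodic set $X\subset\mathbb R^d$, let $E_v(X)$ be the average over $x\in X$ of $\sum_{y\in X\setminus\{x\}}v(x-y)$. For $d\ge5$ define

$$\gamma_d=\frac{\Gamma(d/2-1)}{4\pi^{d/2}},\qquad v_0(z)=\frac{\gamma_d^2}{2g^2}\,|z|^{4-2d},\qquad \kappa_d=\inf_X E_{v_0}(X),$$

where $X$ ranges over periodic sets of density one. The constant $\kappa_d$ is finite because $2d-4>d$. It is positive because a fixed fraction of the points must have a neighbor within a bounded distance.

For $d=2,8,24$, let $\mathcal L_d$ be the triangular, $E_8$ or Leech lattice at density one. We use the following theorem.

**Universal optimality (U).** *For $d=2,8,24$, every periodic $X\subset\mathbb R^d$ of density one satisfies $E_v(X)\ge E_v(\mathcal L_d)$ whenever $v$ is a positive mixture of Gaussians $e^{-t|z|^2}$.*

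For $d=8,24$ this is part of Theorem 1.4 of Ref. [9]. For $d=2$ it is proved in the preprint [10].

**Theorem 1.** *As $\rho\to0$,*

$$
\begin{aligned}
\phi_2(\rho)&=\ln\frac{u}{4\pi}+\frac{1+\ln(8u/\pi)}{u}-[\kappa_2+o(1)]\frac{\ln u}{u^2},\\
\phi_3(\rho)&=\ln g-\frac{\rho^{1/2}}{6\pi g^{3/2}}+O(\rho^{2/3}),\\
\phi_4(\rho)&=\ln g-\frac{\rho u}{64\pi^2g^2}+O(\rho\ln u),\\
\phi_d(\rho)&=\ln g-[\kappa_d+o(1)]\,\rho^{2-4/d}\qquad(d\ge5).
\end{aligned}
$$

*With $\gamma_E$ denoting Euler's constant,*

$$\kappa_2=2\gamma_E+\ln\frac{64\pi^2}{3\,\Gamma(1/3)^6}\approx0.5916,\qquad \kappa_8=\frac{\zeta(3)}{2016\,\pi^2g^2},\qquad \kappa_{24}=E_{v_0}(\mathcal L_{24}).$$

For $d=2$ and $d\ge5$ we abbreviate the expansion as $\phi_d=\Phi-[\kappa_d+o(1)]\varepsilon$, where $\varepsilon=u^{-2}\ln u$ and $\varepsilon=\rho^{2-4/d}$, respectively.

Now let $d\in\{2,8,24\}$. Fix $\alpha>0$ and a radius $r$ that is not the length of a vector of $\mathcal L_d$. Call a root $x$ *crystalline* if, for some orthogonal map $O$, the points of $(R-x)/\ell$ and $O\mathcal L_d$ in the ball of radius $r$ can be matched bijectively with displacements at most $\alpha$.

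**Theorem 2.** *Let $d\in\{2,8,24\}$. Given $\alpha$ and $r$, there are $\chi,\rho_0>0$ with the following property. Suppose $0<\rho<\rho_0$ and, along a sequence of sizes $n\to\infty$,*

$$|R_n|/N\to\rho,\qquad \liminf\phi(R_n)\ge\phi_d(\rho)-\chi\varepsilon .$$

*Then for all large $n$ at least a fraction $1-\alpha$ of the roots are crystalline.*

*This applies to maximizers. It also applies, with probability tending to one, to samples from the weights $F(R)^\beta$ on sets of size $\lfloor\rho N\rfloor$, provided $\beta>(1+u)/(\chi\varepsilon)$.*

Finally, consider the quasi-Laplacian $(\Lambda/2d)L$ of Ref. [1], with $\Lambda>0$, and leave the number of roots free. Let $\rho_*$ be any limit point, as $n\to\infty$, of the root densities of its maximal minors.

**Theorem 3.** *For $d=2$, $\rho_*>0$ for every $\Lambda$, and $\rho_*\sim8\Lambda e^{-\pi\Lambda}$ as $\Lambda\to\infty$.*

*For $d\ge3$, $\rho_*>0$ if and only if $\Lambda<\Lambda_c=2dg$. As $\xi=\ln(\Lambda_c/\Lambda)\downarrow0$,*

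$$\rho_*\sim\begin{cases}16\pi^2g^3\,\xi^2,&d=3,\\ 32\pi^2g^2\,\xi/\ln(1/\xi),&d=4,\\ \left[\dfrac{d\,\xi}{(3d-4)\kappa_d}\right]^{d/(2d-4)},&d\ge5.\end{cases}$$

The threshold $\Lambda_c$ is the mean number of visits of simple random walk to its starting point, about $1.516$ for $d=3$.

The preprint [10] is needed only for the last term of $\phi_2$ and the planar case of Theorem 2. Without it, our proof gives $\phi_2=\Phi+O(\varepsilon)$, which suffices for Theorem 3.

## III. Massive representation

In the proofs, $n\to\infty$ is taken first, along root sets whose density has a positive limit. We write $\rho=|R|/N$ and omit terms per root that vanish in this limit. The symbols $O$ and $o$ refer to the subsequent limit $\rho\to0$. They are uniform in $R$ but may depend on the fixed parameters $\delta$ and $\eta$ below.

For $s>0$ let $G_s=(L+s)^{-1}$, with diagonal entry $g_s$, and let $J(s)=\int_k\ln(1+s/\lambda)$. Then $N^{-1}\ln\det(L+s)\to\tau+J(s)$. Jacobi's identity for complementary minors reads

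$$\det(L_{R^c}+s)=\det(L+s)\,\det(G_s)_R.\tag{1}$$

### A. An upper bound for arbitrary root sets

Choose $0<a\le b$ and put

$$c=a+b,\qquad \mu=ab/c,\qquad \tilde G=c\,G_aG_b,\qquad S=(G_c)_R .$$

Let $\tilde g$ be the diagonal entry of $\tilde G$, and define

$$\Delta_1(R)=|R|\ln g_c-\ln\det S,\qquad \Delta_2(R)=|R|\frac{\tilde g}{g_c}-\operatorname{tr}(S^{-1}\tilde G_R).$$

**Proposition 1.** *Both $\Delta_i$ are nonnegative and superadditive on disjoint sets. Moreover,*

$$\phi(R)\le\frac{J(a)+J(b)-J(c)}{\rho}+\ln g_c+\tilde g\Big(\frac1{g_c}-\frac\mu\rho\Big)-\frac{\Delta_1(R)+\Delta_2(R)}{|R|}.\tag{2}$$

*For $d\ge3$ we also have*

$$\phi(R)\le\ln g-\Delta_1(R)/|R|.\tag{3}$$

*Proof.* Superadditivity of $\Delta_1$ is Fischer's determinant inequality.

Let $\Sigma$ be $S^{-1}$ padded with zeros to size $N$. The Schur complement formula gives

$$G_c\Sigma G_c=G_c-(L_{R^c}+c)^{-1},\tag{4}$$

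where the last matrix is also padded. Expand both inverses in powers of the adjacency matrix. The $(z,w)$ entry of (4) is then the sum of $(2d+c)^{-1-\text{length}}$ over the walks from $z$ to $w$ that visit $R$. Each entry is therefore subadditive in $R$. Now

$$\operatorname{tr}(\Sigma\tilde G)=\operatorname{tr}\big[G_c\Sigma G_c\,(L+c)^2\tilde G\big],\qquad (L+c)^2\tilde G=c(I+bG_a)(I+aG_b).$$

The last matrix has nonnegative entries, so $\Delta_2$ is superadditive. Both $\Delta_i$ vanish on single sites, and hence are nonnegative.

To prove (2), insert $G_s=G_c+(c-s)G_sG_c$ in (1). This gives

$$\det(G_s)_R=\det S\,\det[I+(c-s)G_sG_c\Sigma].$$

Multiplying by $\det(L+s)\det(L+c)$ and letting $s\to0$, we obtain

$$F(R)\,\det(L+c)=\det S\;\det(L^2+cL+c\Sigma).\tag{5}$$

The last matrix equals $H+c(\Sigma-\mu)$, where $H=(L+a)(L+b)$. By concavity, its log-determinant is at most $\ln\det H+\operatorname{tr}[\tilde G(\Sigma-\mu)]$. Substitution in (5) gives (2).

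For (3), observe that $-\partial_c\ln\det S$ is the trace of (4), which is subadditive in $R$. Thus $\Delta_1$ is nonincreasing in $c$. For $0<s<c$, Eq. (1) then gives

$$\ln F(R)\le\ln\det(L_{R^c}+s)\le\ln\det(L+s)+|R|\ln g_s-\Delta_1(R).\tag{6}$$

Let $n\to\infty$ and then $s\to0$. ∎

### B. Reduction to a pair energy

Let $d=2$ or $d\ge5$. Fix $0<\delta\le1$, take $c=\delta\ell^{-2}$, and introduce the Yukawa potential

$$Y_\delta(z)=\int_0^\infty e^{-\delta t}(4\pi t)^{-d/2}e^{-|z|^2/4t}\,dt .$$

The remaining choices are listed below.

| | $d=2$ | $d\ge5$ |
|---|---|---|
| Masses | $a=4\pi\rho/u,\ \ b=c-a$ | only $c$ is used |
| Penalty $\Delta$ | $\Delta_1+\Delta_2$ | $\Delta_1$ |
| Potential $v_\delta$ | $4\pi Y_\delta$ | $Y_\delta^2/(2g^2)$ |
| Constant $w_\delta$ | $\ln(32/\delta)-4\pi/\delta$ | $0$ |

We regard $R/\ell$ as a periodic subset of $\mathbb R^d$ of density one.

**Proposition 2.** *For every $R$ there is a periodic set $X$ of density one, obtained by moving a fraction $\theta$ of the points of $R/\ell$, such that*

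$$\Delta(R)/|R|\ge\varepsilon\,[E_{v_\delta}(X)+\theta-o(1)].\tag{7}$$

*For $d\ge5$, the distances between points of $X$ are bounded below by a positive constant independent of $R$, $\rho$ and $\delta$.*

*Proof.* We treat separated sets, then close pairs, and then combine the two.

*Separated sets.* Suppose the points of $R_1$ are at least $\eta\ell$ apart, with $0<\eta<1$ fixed. Write $(G_c)_{R_1}=g_c(I+B)$, so that $B$ has zero diagonal. By (B2) and (B4), the row sums of $B$ are $O(1/u)$ for $d=2$ and $O(\ell^{2-d})$ for $d\ge5$. Hence

$$\Delta_1(R_1)=[\tfrac12+o(1)]\operatorname{tr}B^2 .$$

For $d=2$ this is $O(|R_1|/u^2)$, which is negligible on the scale $\varepsilon$. In that case we use $I-(I+B)^{-1}=B-B^2(I+B)^{-1}$ and (B5) to get

$$\Delta_2(R_1)=\frac{\operatorname{tr}(B\tilde G_{R_1})}{g_c}+O\Big(\frac{|R_1|\ln u}{u^3}\Big)=\frac{\tilde g}{g_c^2}\sum_{x\ne y\in R_1}G_c(x-y)+O\Big(\frac{|R_1|}{u^2}\Big).$$

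Here $\tilde g/g_c^2\sim4\pi\varepsilon$. In both cases, (B2) now yields

$$\Delta(R_1)=\varepsilon|R_1|\,[E_{v_\delta}(R_1/\ell)+o(1)].\tag{8}$$

*Close pairs.* Given $M$, we claim that $\eta$ can be chosen so that, for small $\rho$,

$$\Delta(\{x,y\})\ge M\varepsilon\qquad\text{whenever }0<|x-y|<\eta\ell.\tag{9}$$

Put $q=G_c(x-y)/g_c$. For a pair,

$$\Delta_1=-\ln(1-q^2)\ge q^2,\qquad \Delta_2=\frac{2q\,[\tilde G(x-y)-q\tilde g]}{g_c(1-q^2)}\ge0 .$$

For $d\ge5$ the claim follows from (B3). For $d=2$ it is immediate if $q\ge1/2$. If $q<1/2$, then (B5) gives $\Delta_2\ge\tilde g\,G_c(x-y)/(2g_c^2)$, and (B3) applies again.

*General sets.* Let $r_0$ be the radius of a ball of volume $1/2$, and let $V=\int_{|z|>r_0}v_\delta(z)\,dz$. Choose $\eta$ so that (9) holds with $M=8V+4$.

Remove from $R$ a maximal family of disjoint close pairs, containing $\theta|R|$ points in all. The remainder $R_1$ is separated, and superadditivity gives

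$$\Delta(R)\ge\Delta(R_1)+(4V+2)\,\varepsilon\theta|R|.\tag{10}$$

Now insert $\theta|R|$ points into $R_1/\ell$, one at a time, on the continuum torus of volume $|R|$. At each step at least half of this torus lies at distance at least $r_0$ from all points present. Averaging over that region gives a position where their potential is at most $2V$. Insertion there raises the sum over ordered pairs by at most $4V+1$, where the extra $1$ covers the new point's own periodic images.

Call the resulting set $X$. Equations (8) and (10) give (7).

For $d\ge5$ we have $v_\delta\le v_0$, so we may define $V$ using $v_0$. Since (B3) is uniform in $\delta$, we may then choose $\eta$ independently of $\delta$. Distances in $X$ are at least $\min(\eta,r_0)$. ∎

### C. The dilute limit

For $d=2$, Eqs. (B4) and (B5) evaluate the first three terms of (2):

$$
\begin{aligned}
\frac{J(a)+J(b)-J(c)}\rho&=\frac{a\ln(c/a)+b\ln(c/b)}{4\pi\rho}+O(\rho u)=\frac{1+\ln(\delta u/4\pi)}u+O(u^{-2}),\\
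\ln g_c&=\ln\frac u{4\pi}+\frac{\ln(32/\delta)}u+O(u^{-2}),\\
\tilde g\Big(\frac1{g_c}-\frac\mu\rho\Big)&=-w_\delta\,\varepsilon+O(u^{-2}).
\end{aligned}
$$

Their sum is $\Phi-w_\delta\varepsilon+O(u^{-2})$. For $d\ge5$ we use (3) instead. In both cases Proposition 2 gives

$$\phi(R)\le\Phi-\varepsilon\,[E_{v_\delta}(X)+w_\delta+\theta-o(1)].\tag{11}$$

For $d=2$, (U) gives $E_{v_\delta}(X)\ge E_{v_\delta}(\mathcal L_2)$. By (B6), $E_{v_\delta}(\mathcal L_2)+w_\delta\to\kappa_2$ as $\delta\to0$.

For $d\ge5$, $v_\delta$ increases to $v_0$ as $\delta\to0$. Since $v_0$ is integrable at infinity, $E_{v_\delta}\to E_{v_0}$ uniformly on sets with a fixed minimal distance.

Letting $\rho\to0$ and then $\delta\to0$ therefore proves the upper bounds of Theorem 1 for $d=2$ and $d\ge5$. Appendix C gives the matching lower bounds, and Appendix D treats $d=3,4$.

For $d=8,24$, (U) gives $\kappa_d=E_{v_0}(\mathcal L_d)$. The lattice $E_8$ has $240\sum_{j\mid m}j^3$ vectors of squared length $2m$. Hence

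$$\sum_{z\in E_8\setminus0}|z|^{-12}=\tfrac{240}{64}\zeta(6)\zeta(3)=\frac{\pi^6\zeta(3)}{252}.$$

Together with $\gamma_8=1/(2\pi^4)$, this gives the stated value of $\kappa_8$. ∎

### D. Structure of the ground states

Suppose the first assertion of Theorem 2 fails. Then there are counterexamples with $\rho\to0$, $\chi\to0$ and $n$ arbitrarily large.

Comparing (11) with Theorem 1, we find for each fixed $\delta$ that

$$E_{v_\delta}(X)-E_{v_\delta}(\mathcal L_d)+\theta\le\kappa_d-E_{v_\delta}(\mathcal L_d)-w_\delta+o(1).$$

The constant on the right vanishes as $\delta\to0$. The function $v_\delta-v_1$ is a positive mixture of Gaussians, so by (U) the left side can only decrease when $v_\delta$ is replaced by $v_1$. Letting $\delta\to0$ slowly, we obtain counterexamples $R_j$ and periodic sets $X_j$ with

$$\theta_j\to0,\qquad E_{v_1}(X_j)\to E_{v_1}(\mathcal L_d).\tag{12}$$

*Pair distances.* Let $e_j(t)$ and $e(t)$ be the energies of $X_j$ and $\mathcal L_d$ for the potential $e^{-t|z|^2}$. By (U), $e_j\ge e$. By (12), the integral of $e_j-e$ against the mixing measure of $v_1$ tends to zero.

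That measure charges every interval of $(0,\infty)$, the $e_j$ are decreasing, and $e$ is continuous. Hence $e_j(t)\to e(t)$ for all $t>0$. By the continuity theorem for Laplace transforms, the distribution of pair distances per point in $X_j$ converges vaguely on $[0,\infty)$ to that of $\mathcal L_d$.

*A local limit.* Divide the period torus into equal cubes with diameter between one quarter and one half of the minimal distance of $\mathcal L_d$. Their occupation numbers $n_Q$ satisfy $\sum_Qn_Q(n_Q-1)=o(|R_j|)$. Therefore

$$\sum_{n_Q\ge2}n_Q^2=o(|R_j|),\qquad \sum_Qn_Q^2=O(|R_j|).$$

Delete all points in cubes with $n_Q\ge2$, and call the result $X_j'$. By Cauchy–Schwarz, this removes only $o(|R_j|)$ pairs within any fixed distance. The number of points of $X_j'$ in a ball of fixed radius is now uniformly bounded.

Along a subsequence, $X_j'$ seen from a uniformly chosen point converges in law to a random set $Z\ni0$. By bounded convergence, the expected number of points of $Z$ at each distance from $0$ is the same as in $\mathcal L_d$. Moreover, all mutual distances in $Z$ are lengths of nonzero vectors of $\mathcal L_d$. Indeed, pairs at distances bounded away from these lengths have vanishing frequency, and each is seen from boundedly many points.

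*Identification of the limit.* The points of $Z$ at the minimal distance from $0$ form a kissing configuration. For $d=2,8,24$ such a configuration has at most $6$, $240$ and $196560$ points, respectively. Equality holds only for the minimal vectors of an orthogonal copy of $\mathcal L_d$ [14]. The expected number attains this bound, so almost surely $Z$ contains the minimal vectors of some $O\mathcal L_d$. These vectors generate $O\mathcal L_d$.

Rescale so that $\mathcal L_d$ is the even lattice $A_2$, $E_8$ or Leech. All squared distances in $Z$ are then even, so all inner products in $Z$ are integers. Thus $Z$ lies in the dual of $O\mathcal L_d$. The $E_8$ and Leech lattices are self-dual, and vectors in the dual of $A_2$ but outside $A_2$ have noninteger squared length. Hence $Z\subset O\mathcal L_d$. Equality of the expected counts forces $Z=O\mathcal L_d$.

It follows that all but $o(|R_j|)$ points of $X_j'$ are crystalline. The sets $X_j'$ and $R_j/\ell$ differ in $o(|R_j|)$ points, each within distance $r$ of boundedly many points of $X'_j$. So all but $o(|R_j|)$ roots are crystalline, which is a contradiction.

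Finally, there are at most $e^{(1+u)|R|}$ root sets of size $|R|$. Under the weights $F^\beta$, the probability that $\phi(R)<\phi_d(\rho)-\chi\varepsilon$ is therefore at most

$$\exp\{(1+u-\beta\chi\varepsilon)|R|+o(N)\}.$$

This tends to zero as $n\to\infty$ under the stated condition on $\beta$. ∎

### E. Chemical potential and the zero-temperature transition

Put $t=\Lambda/2d$. Then

$$\ln\det(tL)_{R^c}=N(\tau+\ln t)+|R|\,[\phi(R)-\ln t].$$

Every limit point $\rho_*$ therefore maximizes $\rho[\phi_d(\rho)-\ln t]$ on $[0,1]$, with value $0$ at $\rho=0$. The upper bound needed for this conclusion follows from Appendix A when $\rho_*>0$, and from (6) with $s\to0$ when $\rho_*=0$.

For $d\ge3$, Theorem 1 and monotonicity give $\phi_d(\rho)<\ln g=\phi_d(0+)$. Hence $\rho_*>0$ exactly when $t<g$. In that case $\phi_d(\rho_*)\ge\ln t$, so $\rho_*\to0$ as $\xi\to0$.

For $d\ne4$, write $\ln g-\phi_d\sim A\rho^\nu$ and substitute $\rho=(\xi/A)^{1/\nu}y$. The maximizer has $y\le1+o(1)$. On that range the objective is proportional to $y-y^{1+\nu}+o(1)$, so $y\to(1+\nu)^{-1/\nu}$.

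For $d=4$, the substitution $\rho=64\pi^2g^2\xi y/\ln(1/\xi)$ gives $y-y^2+o(1)$ in the same way, so $y\to1/2$.

For $d=2$, $\phi_2(0+)=\infty$, so $\rho_*>0$ for every $\Lambda$. Substitute $\rho=8\Lambda e^{-\pi\Lambda-y}$. As $\Lambda\to\infty$,

$$\phi_2(\rho)-\ln t=\frac{1+y+o(1)}{\pi\Lambda}$$

for bounded $y$. The same expression is an upper bound uniformly for $y\ge0$, by $\ln x\le x-1$. For $y\le-2$ the left side is negative, by monotonicity. Since $(1+y)e^{-y}$ has its unique maximum at $y=0$, Theorem 3 follows. ∎

## IV. Conclusion and Discussion

The close packing of roots found on the chain has a counterpart in higher dimensions. At small density, maximizing the number of rooted forests reduces to a Coulomb problem for $d=2$ and a Riesz problem for $d\ge5$. For $d=2,8,24$ the roots locally form the triangular, $E_8$ or Leech lattice, although the underlying graph is hypercubic.

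Theorem 2 is a statement about local order as $\rho\to0$. It does not determine the orientation of the crystal, or establish long-range order or a finite-temperature transition at fixed density. In the plane, the selecting term exceeds the neglected $O(u^{-2})$ terms only by a factor $\ln\ln(1/\rho)$, so the estimates require extremely small densities.

For $d=3,4$ we have not identified the term that selects the structure. We expect a renormalized Riesz energy, again with exponent $2d-4$.

## Appendix A: The thermodynamic limit

Suppose $R_m\subset\mathbb T_m$ has density tending to $\rho'$ along a sequence $m\to\infty$. We show that, for $0<\rho\le\rho'$,

$$\liminf_{n\to\infty}\max_{|R|=\lfloor\rho N\rfloor}\phi(R)\ge\limsup_m\phi(R_m).\tag{A1}$$

This proves that $\phi_d$ exists, is nonincreasing, and bounds every such sequence.

For nonempty $R$, the ratio $F(R\cup\{x\})/F(R)$ is the effective resistance from $x$ to $R$. It is at least $1/2d$, and it is at most $1$ when $x$ has a neighbor in $R$.

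Add the coordinate hyperplanes to $R_m$. This lowers $\ln F$ by at most $O(m^{d-1})$ and leaves a minor of the Dirichlet Laplacian of a cube of side $m-1$. Place $\lfloor n/m\rfloor^d$ such cubes in $\mathbb T_n$, separated by walls. Make every site outside the cubes a root. These sites form a connected set $W$.

Copy the interior roots of $R_m$ into as many cubes as possible while using fewer than $\lfloor\rho N\rfloor$ interior roots. As $n\to\infty$ and then $m\to\infty$, the fraction of filled cubes tends to $\rho/\rho'$. The minor factorizes over the cubes. An empty cube contributes $m^d[\tau+o(1)]$ to $\ln F$, by a Riemann sum over its eigenvalues. Thus

$$\ln F\ge N\tau+N\rho\,\phi(R_m)-o(N).$$

If there are too few roots, add $o(N)$ of them, at cost $o(N)$. If there are too many, remove sites of $W$ one at a time while keeping it connected and nonempty; this never decreases $F$. Equation (A1) follows.

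## Appendix B: Green function estimates

On $\mathbb Z^d$ we have $G_s(x)=\int_0^\infty e^{-st}p_t(x)\,dt$, where $p_t$ is the kernel of $e^{-tL}$. The torus kernel is its periodization. At fixed $s>0$ the contribution of the other periods is exponentially small in $n$.

We use the standard local limit theorem, uniform in $x$ as $t\to\infty$, and the standard tail bound (see Ref. [15]):

$$p_t(x)=\frac{e^{-|x|^2/4t}+o(1)}{(4\pi t)^{d/2}},\qquad p_t(x)\le\frac{C\,e^{-c_0\min(|x|^2/t,\,|x|)}}{(1+t)^{d/2}}.\tag{B1}$$

For $d\ge3$ they give $G_0(x)\sim\gamma_d|x|^{2-d}$.

Take $c=\delta\ell^{-2}$ and rescale $t$ by $\ell^2$. The first estimate gives locally uniform convergence away from the origin, and the second gives exponential domination. Hence, for some $c_1>0$,

$$|\ell^{d-2}G_c(x)-Y_\delta(x/\ell)|\le o(1)\,e^{-c_1|x|/\ell}\qquad(|x|\ge\eta\ell).\tag{B2}$$

Keeping only the times $\eta^2\ell^2\le t\le\ell^2$ gives, for $\delta\le1$,

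$$\ell^{d-2}G_c(x)\ge e^{-5/4}\int_{\eta^2}^1(4\pi t)^{-d/2}dt-o(1)\qquad(|x|\le\eta\ell).\tag{B3}$$

The integral diverges as $\eta\to0$.

For $d\ge3$, $g_s\to g$ as $s\to0$. By (B1), $g-g_s$ is $O(\sqrt s)$ for $d=3$ and $O(s\ln(1/s))$ for $d=4$.

For $d=2$, the classical formula $g_s=2K(4/(4+s))/[\pi(4+s)]$, with $K$ the complete elliptic integral, and the relation $J'=g_s$ give

$$g_s=\frac1{4\pi}\ln\frac{32}s+O\big(s\ln\tfrac1s\big),\qquad J(s)=\frac s{4\pi}\Big(1+\ln\frac{32}s\Big)+O\big(s^2\ln\tfrac1s\big).\tag{B4}$$

With the planar parameters of Sec. III B,

$$\tilde g=\frac{c\,(g_a-g_b)}{b-a}=\frac{\ln u}{4\pi}+O(1),\qquad 0\le\tilde g-\tilde G(x)\le C\Big(1+\frac{|x|^2}{\ell^2}\Big).\tag{B5}$$

For the second estimate, the Fourier multiplier of $\tilde G$ is at most $\min(2/\lambda,c/\lambda^2)$. Use the first bound with $1-\cos(k\cdot x)\le|k|^2|x|^2$ for $|k|\le1/\ell$, and the second bound elsewhere.

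It remains to evaluate the planar constant. Consider a flat torus of area one and modular parameter $\omega$. By Kronecker's limit formula [16], its zero-mean Green function behaves near $z=0$ as

$$-\frac1{2\pi}\ln\big(2\pi\sqrt{\operatorname{Im}\omega}\,|\eta_{\rm D}(\omega)|^2\,|z|\big)+o(1),$$

where $\eta_{\rm D}$ is Dedekind's function. For the triangular torus, $\operatorname{Im}\omega\,|\eta_{\rm D}(\omega)|^4=3\Gamma(1/3)^6/(32\pi^4)$.

Comparing Fourier series shows that $\sum_{x\in\mathcal L_2}Y_\delta(z+x)-1/\delta$ differs from this Green function by at most $C\delta$. Also, $Y_\delta(z)=-[\ln(\sqrt\delta|z|/2)+\gamma_E]/2\pi+o(1)$ as $z\to0$. Subtracting the term $x=0$ gives

$$\lim_{\delta\to0}[E_{v_\delta}(\mathcal L_2)+w_\delta]=2\gamma_E+\ln\frac{2}{\pi^2\operatorname{Im}\omega\,|\eta_{\rm D}(\omega)|^4}=\kappa_2.\tag{B6}$$

## Appendix C: Periodic root sets

In the constructions below, every site lies within a distance of $R$ that is bounded independently of $n$. The mean hitting time of $R$ is then bounded, and so is $\|(L_{R^c})^{-1}\|$. Consequently $0\le\ln\det(L_{R^c}+s)-\ln F(R)\le C_\rho Ns$, and (1) gives

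$$\phi(R)=\lim_{s\to0}|R|^{-1}\ln\det(G_s)_R,\tag{C1}$$

with $n\to\infty$ taken first. By (A1), it suffices to construct root sets of density at least $\rho$.

**Dimensions $d\ge5$.** Fix a periodic $X$ of density one. Obtain $R$ by rounding the points of $\ell X\cap[\ell,n-\ell]^d$ to lattice sites. For small $\rho$ these roots are $\eta\ell$-separated, with $\eta$ depending only on $X$.

Take $0<s<c=\ell^{-2}$ and write $(G_s)_R=g_s(I+B_s)$. By (B2) and Gershgorin's theorem,

$$(G_s)_R\succeq(G_c)_R\succeq[g-o(1)]I .$$

All eigenvalues of $B_s$ are thus at least $-o(1)$, uniformly in $s$. Since $\operatorname{tr}B_s=0$,

$$\ln\det(I+B_s)\ge-[\tfrac12+o(1)]\operatorname{tr}B_s^2 .$$

On $\mathbb Z^d$ we have $G_s(x)\le G_0(x)\sim\gamma_d|x|^{2-d}$. Equation (C1) therefore gives $\phi(R)\ge\ln g-\varepsilon[E_{v_0}(X)+o(1)]$. Taking the infimum over $X$ proves the lower bound.

**Sublattices.** Let $D\subset\mathbb Z^d$ be a sublattice of density $\rho$, and let $n$ be a multiple of its index. Write $D^*$ for its reciprocal lattice and $\langle\cdot\rangle$ for the average over $k$ in the Voronoi cell of $D^*$. Fourier diagonalization in (C1) gives

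$$\phi(D)=\langle\ln\sigma\rangle,\qquad \sigma(k)=\rho\sum_{p\in D^*/2\pi\mathbb Z^d}\frac1{\lambda(k+p)}.\tag{C2}$$

**Dimension two.** Round a basis of $(\ell-C)\mathcal L_2$ to integer vectors, with $C$ a large constant. The resulting sublattice $D$ has density between $\rho$ and $\rho[1+O(1/\ell)]$. This change is negligible in Theorem 1, so we rename its density $\rho$. Write

$$\sigma(k)=g_D+\frac\rho{\lambda(k)}+f(k),\qquad g_D=\rho\sum_{p\ne0}\frac1{\lambda(p)}.$$

The function $f$ is even and vanishes at $0$. On the Voronoi cell its second derivatives are bounded by $C\rho\sum_{p\ne0}|p|^{-4}=O(\ell^2)$. Hence $f(k)=O(\ell^2|k|^2)$.

For $c=\delta\rho$, Poisson summation gives

$$\Big|\sum_{x\in D}G_c(x)-\frac1\delta-g_D\Big|\le\rho c\sum_{p\ne0}\lambda(p)^{-2}\le C\delta,$$

with $C$ independent of $\delta$. Apply (B2), (B4) and (B6), letting $\rho\to0$ and then $\delta\to0$. We find

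$$w:=4\pi g_D=u+\kappa_2+o(1).$$

Put $s=\rho/g_D$. Since $f$ and $f\rho/\lambda$ are bounded,

$$\phi(D)=\ln g_D+\langle\ln(1+s/\lambda)\rangle+\langle f\rangle/g_D+O(u^{-2}).$$

On the other hand, $J(s)/\rho=\langle\sum_p\ln[1+s/\lambda(k+p)]\rangle$. Expanding the terms with $p\ne0$ gives

$$J(s)/\rho=\langle\ln(1+s/\lambda)\rangle+1+\langle f\rangle/g_D+O(u^{-2}).$$

Subtracting and using (B4), we obtain

$$\phi(D)=\ln\frac w{4\pi}+\frac{1+\ln(8w/\pi)-(w-u)}w+O(u^{-2})=\Phi-[\kappa_2+o(1)]\,\varepsilon .$$

## Appendix D: Dimensions three and four

Let $h(x)=x-\ln(1+x)$. Since $1/\lambda=|k|^{-2}+O(1)$, radial integration gives, for $\sqrt\mu\le k_0\le1$,

$$I(\mu,k_0):=\int_{|k|<k_0}h\Big(\frac\mu\lambda\Big)\frac{d^dk}{(2\pi)^d}=\begin{cases}\dfrac{\mu^{3/2}}{6\pi}+O(\mu^2/k_0),&d=3,\\[2mm] \dfrac{\mu^2}{32\pi^2}\,[\ln(k_0^2/\mu)+O(1)],&d=4.\end{cases}\tag{D1}$$

**Upper bound.** Take $c=\ell^{-2}$ for $d=3$ and $c=\ell^{-2}/u$ for $d=4$. In both cases $g-g_c=O(\ell^{2-d})$. Choose $a,b$ with $a+b=c$ and $\mu=\rho/g_c$, which is possible because $4\mu\le c$ for small $\rho$.

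With $x=\mu/\lambda-\mu/(\lambda+c)$ we have

$$J(a)+J(b)-J(c)=\int_k\ln(1+x),\qquad \int_kx=\mu(g-g_c).$$

Dropping the penalties in (2) gives

$$\phi(R)\le\ln g_c+\frac{g-g_c}{g_c}-\frac1\rho\int_kh(x).$$

The first two terms equal $\ln g+O(\ell^{4-2d})$. Restrict the integral to $|k|<\sqrt c$ and use $h(x)\ge h(\mu/\lambda)-\mu^2/(c\lambda)$. Then

$$\phi(R)\le\ln g-\rho^{-1}I(\mu,\sqrt c)+O(\ell^{4-2d}).\tag{D2}$$

**Lower bound.** Take $D=\lfloor\ell\rfloor\mathbb Z^d$. Rounding changes the claimed expansions by less than their error terms, so assume $\ell$ is an integer. In (C2), split

$$\frac1\lambda=\int_0^{\ell^2}e^{-t\lambda}dt+\frac{e^{-\ell^2\lambda}}\lambda .$$

By Poisson summation and (B1), the first part contributes

$$\sum_{x\in D}e^{ik\cdot x}\int_0^{\ell^2}p_t(x)\,dt=g+O(\ell^{2-d})$$

to $\sigma$. The second contributes $\rho/\lambda(k)+O(\ell^{2-d})$.

Also $\langle\sigma\rangle=g$, so $\phi(D)=\ln g-\langle h(\sigma/g-1)\rangle$. For $x\ge0$ and small $y$ we have $h(x+y)\le h(x)+x|y|+Cy^2$. Since $\langle\rho/\lambda\rangle=O(\ell^{2-d})$ and the Voronoi cell lies in $|k|\le2\pi/\ell$,

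$$\phi(D)\ge\ln g-\rho^{-1}I(\rho/g,\,2\pi/\ell)-O(\ell^{4-2d}).\tag{D3}$$

Inserting (D1) in (D2) and (D3) proves Theorem 1 for $d=3,4$.
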